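# Combinatorial Bandits with Filtered Feedback and Divisible Effort: The Poisson Regret Constant Is Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a combinatorial bandit with binomially filtered feedback, objects appear in $k$ cells and each is detected with a probability set by the agent's search plan. Existing logarithmic regret bounds need a known distributional family or moment bound, and they deteriorate as detection probabilities become small. We show that small detection probabilities are what make such knowledge unnecessary. Suppose the effort of a round can be divided among plans. Then for every law of the counts with finite positive means $\mu$ and a unique best plan, the optimal regret is $(C(\mu)+o(1))\ln n$, where $C(\mu)$ is the Graves–Lai constant for independent Poisson counts. The tails may be arbitrarily heavy and the cells arbitrarily dependent. One policy with no distributional inputs attains this constant, and no consistent policy improves on it at any law. If positive detection probabilities are instead bounded away from zero, no consistent policy has logarithmic regret at any law with $C(\mu)>0$. For finite horizons, a second policy attains the minimax rate, up to a logarithmic factor, under a moment condition of unknown order and scale.

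## 1 Introduction

This paper determines the optimal regret of sequential search when nothing is known about the distribution of the objects sought. The setting is the Combinatorial Multi-Armed Bandit (CMAB) with binomially filtered feedback of Grant et al. (2017). An agent repeatedly searches a combination of cells and observes only the objects she detects. Grant et al. treat heavy tails and filtering as two difficulties. Their algorithm needs a known moment bound, and their regret bound for Poisson counts grows as $\gamma_{\min}^{-2}$, where $\gamma_{\min}$ is the smallest positive detection probability. Grant et al. (2020) reduce this to $\gamma_{\min}^{-1}$ and give an asymptotic lower bound, again for independent Poisson counts.

We show that filtering can remove the difficulty caused by heavy tails. We add one feature to the model, which is standard in search theory (Stone, 1975): the effort of a round may be divided. There are four main results.

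1. One policy attains the regret constant $C(\mu)$ of the independent Poisson model for every law with mean vector $\mu$. The bound also covers ergodic and deterministic sequences of counts (Theorem 1).
2. No consistent policy beats $C(\mu)$ at any law, even one with no variance (Theorem 3a). The optimal constant therefore depends on the law only through its mean.
3. Arbitrarily small detection probabilities are necessary. If $\gamma_{\min}>0$ and $C(\mu)>0$, every consistent policy has superlogarithmic regret (Theorem 3b).
4. Suppose the counts have $q$th moments at most $\sigma^q$, with $q\in(1,2]$ and $\sigma\ge1$. The minimax regret of one searcher is then $\sqrt{k\sigma n}+\sigma n^{1/q}$ up to a logarithmic factor, and it is attained without knowing $q$ or $\sigma$ (Theorem 5).

These results contrast with what is known for undivided effort. Bubeck et al. (2013) show that the heavy-tailed minimax rate is $\sigma k^{1-1/q}n^{1/q}$, and Agrawal et al. (2021) find the optimal asymptotic constant given a moment bound. Without a known bound, logarithmic regret is impossible (Lattimore, 2017; Ashutosh et al., 2021; Hadiji and Stoltz, 2023). Theorem 3b is the filtered counterpart of that fact. Do and Nguyen (2026) recover logarithmic regret for integrable rewards, but need a known regularity condition on the best arm. Genalti and Metelli (2026) show that an unknown scale raises the finite-variance rate from $n^{1/2}$ to $n^{2/3}$. Dependence between arms costs a further factor equal to the size of a combination (Kveton et al., 2015). None of these penalties appears in our upper bounds.

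The closest precedent we know is Müller and Rojas (2021). They show that spreading a resource across Gaussian arms removes the asymptotic cost of not knowing the variances. Chen and Li (2023) also study divisible resources, with light-tailed noise. Our setting is nonparametric and combinatorial, and the lower bound has to hold at every law.

Several ingredients are borrowed. Heavily thinned counts have long been known to be approximately Poisson (Rényi, 1956; Harremoës et al., 2010). The constant $C(\mu)$ comes from Lai and Robbins (1985) and Graves and Lai (1997). Our first policy follows the pattern of estimating, testing and recovering used by Lattimore and Szepesvári (2017) and Dong and Ma (2023). Our second combines the median of means with an induction in the style of Agarwal et al. (2014) and Simchi-Levi and Xu (2022). The main new steps are a Poisson test that stays valid for arbitrary integrable counts, and a perturbation that is as hard to detect as a Poisson one at every detection probability simultaneously.

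Section 2 describes the search problem and Section 3 formalises it. Section 4 states the algorithms and bounds, and Section 5 discusses their scope. Proofs are in the appendices.

## 2 Motivating Example – Search with Divisible Effort

### 2.1 Problem Specification

A region is divided into cells, and in each round a random number of objects passes through each cell. The counts need not be Poisson. A quiet cell may have rare, very large surges, and a common cause may drive many cells at once.

The agent has finitely many search plans. Under plan $S$ she detects an object in cell $i$ with known probability $\gamma_{i,S}$. She may follow each plan $S$ for a fraction $w_S$ of the round. If every object passes at its own independent, uniformly distributed instant, then the objects in cell $i$ are detected independently with probability $\sum_S w_S\gamma_{i,S}$. She wishes to detect as many as possible.

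### 2.2 Link to Poisson Bandits

Consider two ways to spend $h$ units of effort on a cell that seems unpromising. The agent could search it fully for $h$ rounds. She would then probably miss any surge much rarer than $1/h$, although such surges may carry most of the mean.

Alternatively she could give it a share $h/N$ of her effort for $N\gg h$ rounds, at the same cost. Every object appearing in those $N$ rounds now has the same small chance of detection, whether or not it belongs to a surge. As $N\to\infty$ the number detected becomes Poisson with mean $h\mu_i$, and different cells become independent.

We call the second method *thin exploration*. This heuristic suggests that Poisson performance might be attainable. It does not control the very small error probabilities that matter for regret, and it does not say whether intermediate shares could do better. Section 4 settles both points.

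## 3 Framework

There are $k$ cells and a finite set $\mathcal S$ of at least two combinations of cells. Each $S\in\mathcal S$ has known detection probabilities $\gamma_{i,S}\in(0,1]$ for $i\in S$, with $\gamma_{i,S}=0$ for $i\notin S$. Every cell lies in some combination. The same set of cells may appear several times with different detection probabilities. For $c\in[0,\infty)^{\mathcal S}$ write
$$\gamma_i(c)=\sum_{S}c_S\gamma_{i,S}.$$

In round $t$ the agent chooses a *split* $w_t$, a probability vector on $\mathcal S$. This gives detection probabilities $a_{i,t}=\gamma_i(w_t)$. A vector of counts $X_t\in\{0,1,\dots\}^k$ is generated and remains hidden. She observes
$$Y_{i,t}\sim \mathrm{Bin}(X_{i,t},a_{i,t}),\qquad i=1,\dots,k,$$
independently given the counts and the past. Restricting $w_t$ to unit vectors $e_S$ recovers the binomial model of Grant et al. (2017).

Under mean vector $\mu$, combination $S$ has reward $r_\mu(S)$, and a split $w$ has reward $\sum_S w_Sr_\mu(S)$. The main example is the *detection reward* $r_\mu(S)=\sum_i\gamma_{i,S}\mu_i$, for which this is the expected number of detections.

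***Assumption 1** – Monotonicity and Continuity:* The reward $r_\mu(S)$ depends only on $(\mu_i)_{i\in S}$. It is continuous, and strictly increasing in each of these coordinates.

***Assumption 2** – Stable Means:* The vectors $X_1,X_2,\dots$ are independent and integrable. With $|X_t|=\sum_iX_{i,t}$,
$$\frac1n\sum_{t\le n}\mathbb E X_t\to\mu\in(0,\infty)^k,\qquad \lim_{b\to\infty}\limsup_{n\to\infty}\frac1n\sum_{t\le n}\mathbb E\big[|X_t|\,\mathbb I\{|X_t|>b\}\big]=0 .$$

Nothing is assumed about dependence between cells. An *i.i.d. environment* is one in which the $X_t$ share a law with finite positive means. Every such environment satisfies Assumption 2. A deterministic sequence is also independent, and by the ergodic theorem almost every path of a stationary ergodic process with finite positive means satisfies the assumption.

## 4 Thin Exploration

### 4.1 Regret Notation

Let $\mathrm{opt}_\mu=\max_Sr_\mu(S)$ and $\Delta_S=\mathrm{opt}_\mu-r_\mu(S)$. Write $\Delta_{\min}$ and $\Delta_{\max}$ for the smallest positive gap and the largest gap. The regret is
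$$Reg_n=\mathbb E\sum_{t=1}^n\sum_Sw_{S,t}\Delta_S .$$
A policy is *consistent* if $Reg_n=o(n^\alpha)$ for every $\alpha>0$ in every i.i.d. environment.

Let $d(x,y)=y-x-x\ln(y/x)$ be the Kullback–Leibler divergence between Poisson laws with means $x$ and $y$. Suppose $\mu$ has a unique best combination $S^*$. The alternatives that playing $S^*$ cannot rule out are
$$\Lambda(\mu)=\{\lambda\ge\mu:\ \lambda_i=\mu_i\text{ for } i\in S^*,\ \ r_\lambda(S)\ge r_\lambda(S^*)\text{ for some }S\ne S^*\}.$$
A *design* is a vector $c\in[0,\infty)^{\mathcal S}$ with $c_{S^*}=0$, and its *cost* is $\sum_Sc_S\Delta_S$. It is *feasible* for $\mu$ if
$$\sum_i\gamma_i(c)\,d(\mu_i,\lambda_i)\ge1\qquad\text{for all }\lambda\in\Lambda(\mu). \tag{1}$$
The *Poisson constant* $C(\mu)$ is the infimum of the costs of feasible designs. It is finite, and it is positive exactly when $\Lambda(\mu)\neq\emptyset$. For the detection reward this means that $S^*$ leaves some cell unsearched.

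### 4.2 General Algorithm Statement and Regret Bound

The Thin-Audit algorithm runs in epochs $j=1,2,\dots$. It gives nearly all its effort to an *incumbent* combination $B$ and uses the remainder to test whether $B$ is best. Set
$$n_j=\lceil e^{j^2}\rceil,\qquad \ell_j=2j+2 .$$

A *survey with budget $h$* plays $w=(1-h/n_j)e_B+(h/n_j)u$ for $n_j$ rounds, where $u$ is the uniform split. With $a_i=\gamma_i(w)$, it returns the estimates
$$\hat\mu_i=\frac{1+\sum_t\min\{Y_{i,t},b_i\}}{n_ja_i},\qquad b_i=\begin{cases}j,&i\in B,\\ 1,&i\notin B.\end{cases}$$

---

**Algorithm 1: Thin-Audit**

**Inputs:** The combinations, detection probabilities and reward function.

**Initialisation Phase:** Choose $B_1\in\mathcal S$ arbitrarily.

**Loop Phase:** In epoch $j$ put $B=B_j$ and run three stages of exactly $n_j$ rounds each. In any round for which no split is prescribed, play $e_B$.

1. *Pilot.* Obtain $\hat\mu$ from a survey with budget $\sqrt j$.

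2. *Audit.*
   - If $B$ is not the unique best combination for $\hat\mu$, the audit fails.
   - Otherwise take a design feasible for $\hat\mu$ whose cost under $\hat\mu$ is at most $C(\hat\mu)+1/j$. Add $j^{-1/2}$ to each entry $S\ne B$ and call the result $c$. If $2\ell_j\sum_Sc_S>j^3$, the audit fails.
   - Otherwise play $w_S=2\ell_jc_S/n_j$ for $S\neq B$, with the remaining effort on $B$, and put $a_i=\gamma_i(w)$. Let $D_i(s)$ count the rounds, among the first $s$ of this stage, with a detection in cell $i$. With $\inf\emptyset=\infty$, define
   $$Z_s=\inf_{\lambda\in\Lambda(\hat\mu)}\sum_{i\notin B}\Big[sa_i(\lambda_i-\hat\mu_i)-D_i(s)\ln\frac{\lambda_i}{\hat\mu_i}\Big].$$
   The audit stops and passes at the first $s\in[n_j/2,n_j]$ with $Z_s\ge\ell_j$. It fails if there is no such $s$.

3. *Recovery.* If the audit passed, set $B_{j+1}=B$. Otherwise run a survey with budget $j^3$ and let $B_{j+1}$ be a best combination for its estimates.

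---

The statistic $Z_s$ is the log-likelihood ratio that would be appropriate if the $D_i(s)$ were independent Poisson variables. The algorithm uses it whatever the true law may be.

***Theorem 1:*** Under Assumptions 1 and 2, Thin-Audit has $Reg_n=O(\ln^2n)$, so it is consistent. If the best combination is unique, then
$$\limsup_{n\to\infty}\frac{Reg_n}{\ln n}\le C(\mu).$$

*Proof:* See Appendix A.

### 4.3 A Matching Lower Bound at Every Law

For a lower bound we must raise the mean of a cell by a factor $\rho$ while revealing no more information than a Poisson change would. The usual heavy-tailed perturbation adds rare clusters of a single size $M$. It does not suffice here, because a detection probability near $1/M$ exposes such clusters through double detections. We therefore spread the added mean evenly over many cluster sizes.

***Lemma 2:*** Let $\rho\ge1$, and let $L$ be a positive integer with $\kappa=(\rho-1)/L\le1/2$. Let $V$ equal $2^l$ with probability $\kappa2^{-l}$ for $l=1,\dots,L$, and $0$ otherwise, so that $\mathbb E(1+V)=\rho$. Let $Q_a$ be the law of $\mathrm{Bin}(1+V,a)$. Then for all $a\in[0,1]$,
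$$\mathrm{KL}\big(\mathrm{Ber}(a)\,\|\,Q_a\big)\le\min\Big\{2\kappa,\ a\big[d(1,\rho)+(2\rho+3)\kappa\big]\Big\}.$$

***Theorem 3:*** Let Assumption 1 hold. Consider a consistent policy and an i.i.d. environment with a unique best combination.

(a) $\liminf_{n}Reg_n/\ln n\ge C(\mu)$. For independent Poisson counts this holds even if the policy is only consistent on independent Poisson environments.

(b) Suppose the policy always has $a_{i,t}\in\{0\}\cup[\gamma_{\min},1]$ for some $\gamma_{\min}>0$. If $C(\mu)>0$, then $Reg_n/\ln n\to\infty$.

*Proof:* Lemma 2 and Theorem 3 are proved in Appendix B.

Theorems 1 and 3 together show that Thin-Audit satisfies
$$\lim_{n\to\infty}\frac{Reg_n}{\ln n}=C(\mu)$$
in every i.i.d. environment with a unique best combination, and that this is optimal. Part (b) covers every policy that does not divide its effort.

### 4.4 The Constant for the Detection Reward

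If the combinations are single cells with perfect detection, then
$$C(\mu)=\sum_{i:\mu_i<\mu_{\max}}\frac{\mu_{\max}-\mu_i}{d(\mu_i,\mu_{\max})},\qquad \mu_{\max}=\max_i\mu_i .$$
This is the Lai–Robbins constant for Poisson arms. For general combinations we have the following bound.

***Proposition 4:*** For the detection reward, $C(\mu)\le2k\,(1+\mu_{\max}/\Delta_{\min})$.

*Proof:* See Appendix C.

For Poisson counts, Grant et al. (2017) obtain a coefficient of order $k^3(\mu_{\max}^2+\mu_{\max})\Delta_{\max}/(\gamma_{\min}\Delta_{\min})^2$. For dependent Bernoulli counts and undivided combinations of size $m$, Kveton et al. (2015) prove a lower bound of order $km/\Delta_{\min}$. Proposition 4 involves neither $\gamma_{\min}$ nor $m$.

### 4.5 Finite Horizons with Unknown Tails

We now give a uniform bound for the detection reward. Let the agent choose her vector of detection probabilities from any compact convex set $\mathcal A\subseteq[0,1]^k$ that contains a strictly positive vector. This includes the splits above. It also includes the exponential detection model of search theory, $a_i=1-e^{-x_i}$ with a budget on $\sum_ix_i$. Put
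$$m=\max_{a\in\mathcal A}\sum_ia_i,\qquad \mathrm{opt}_\mu=\max_{a\in\mathcal A}\langle a,\mu\rangle,\qquad Reg_n=\mathbb E\sum_{t\le n}\big(\mathrm{opt}_\mu-\langle a_t,\mu\rangle\big).$$

---

**Algorithm 2: Thin-Barrier**

**Inputs:** The set $\mathcal A$ and the horizon $n$.

**Initialisation Phase:** Let $G$ be the least odd integer with $G\ge8\ln(2kn^2)$. Let $a^0$ maximise $\sum_i\ln a_i$ over $\mathcal A$.

**Loop Phase:** For $l=0,1,\dots$, until round $n$:

1. Play $a^l$ for $G$ blocks of $s_l=2^l$ rounds.
2. Let $\hat\mu^l_i$ be the median of the $G$ block averages of $Y_{i,t}/a^l_i$.
3. Put $\beta_l=\sqrt{\mathrm{opt}_{\hat\mu^l}/(ks_l)}+256/s_l$.
4. Let $a^{l+1}$ maximise $\langle a,\hat\mu^l\rangle+\beta_l\sum_i\ln a_i$ over $\mathcal A$.

---

***Theorem 5:*** There are absolute constants $K_1,K_2>0$ such that the following hold for all $q\in(1,2]$ and $\sigma>0$. Consider i.i.d. counts with $\mathbb EX_{i,t}^q\le\sigma^q$ for all $i$, where zero means are allowed.

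(a) Thin-Barrier satisfies
$$Reg_n\le K_1\Big(\sqrt{k\,\mathrm{opt}_\mu\,n\ln(2kn)}+m\sigma\,n^{1/q}\big(\ln(2kn)\big)^{1-1/q}\Big).$$

(b) Let the cells form $m$ groups of size $k/m\ge2$, and let $\mathcal A$ consist of the vectors summing to one on each group. If $\sigma\ge1$ and $n\ge k/m$, then for every policy some such law gives
$$Reg_n\ge K_2\big(\sqrt{km\sigma n}+m\sigma n^{1/q}\big).$$

*Proof:* See Appendix D.

Since $\mathrm{opt}_\mu\le m\sigma$, the bounds match up to the logarithmic factor. The first term in (b) is incurred even when the counts are known to be Poisson. The second is incurred even when all counts are revealed. So the costs of partial observation and of heavy tails add, whereas in ordinary bandits they multiply.

## 5 Discussion

When effort is divisible, knowing that the counts are independent and Poisson has no first-order value. The Poisson constant is attainable without that knowledge, and it is the exact answer for every other law with the same means. For search, this favours keeping a faint, continuous watch on unpromising cells over making occasional full visits.

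The results rely on objects being detected independently, as the binomial filter specifies. If all objects present were seen or missed together, dividing effort would amount to randomising between plans, and the argument would fail.

Theorem 1 is asymptotic and is not uniform over laws. The epoch lengths of Thin-Audit were chosen to keep the proof short, and we make no claim about its practical or computational efficiency. Theorem 5 is uniform but uses a different policy. We leave open whether one policy can satisfy both guarantees.

## A Proof of Theorem 1

Constants and the phrase "for large $j$" may depend on the problem and the environment, but not on the history. Call a vector $\hat\mu$ *$\eta$-accurate* on a set of cells if $|\hat\mu_i-\mu_i|\le\eta\mu_i$ on that set. If no set is named, we mean all cells.

**Step 1: $C$ is finite and upper semicontinuous.** Let $\mu$ be positive with unique best combination $S^*$. The set $\Lambda(\mu)$ is closed and excludes $\mu$. On $\{\lambda\ge\mu\}$, the function $\sum_id(\mu_i,\lambda_i)$ is continuous, vanishes only at $\mu$, and tends to infinity with $\lambda$. It is therefore bounded away from zero on $\Lambda(\mu)$. Hence any design with sufficiently large entries off $S^*$ is feasible.

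Let $c$ be feasible and $\theta>0$. Define a design by $c'_S=(1+\theta)c_S+\theta$ for $S\ne S^*$. We claim that $c'$ is feasible for all $\mu'$ near $\mu$. If not, there are $\mu^r\to\mu$ and $\lambda^r\in\Lambda(\mu^r)$ with $\sum_i\gamma_i(c')d(\mu_i^r,\lambda^r_i)<1$. Since $\gamma_i(c')>0$ for $i\notin S^*$, the sequence $\lambda^r$ is bounded. A limit point $\lambda$ lies in $\Lambda(\mu)$ and has $\sum_i\gamma_i(c')d(\mu_i,\lambda_i)\le1$. But (1) makes this sum at least $1+\theta$, a contradiction.

The gaps are continuous in $\mu$. Letting $\theta\to0$ and optimising over $c$ gives
$$\limsup_{\mu'\to\mu}C(\mu')\le C(\mu). \tag{2}$$

**Step 2: concentration.** We have $n_j\ge j^4$, and epoch $j$ ends by round $6n_j$. In each of its rounds the share of effort not on $B$ is at most $j^3/n_j\le\min\{1/j,1/2\}$. Thus $a_i\le1/j$ for $i\notin B$, and $a_i\ge\gamma_{i,B}/2$ for $i\in B$. In particular $a_i/b_i\le1/j$ for all $i$.

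Define
$$\varepsilon_j=\frac1{n_j}\max_W\Big\|\sum_{t\in W}(\mathbb EX_t-\mu)\Big\|_1+\frac1{n_j}\sum_{t\le6n_j}\mathbb E\big[|X_t|\min\{1,|X_t|/j\}\big],$$
where $W$ ranges over intervals in $[1,6n_j]$. The first term tends to zero because the partial sums of $\mathbb EX_t-\mu$ are $o(n)$. For any $b$, the second is at most $6b^2/j+n_j^{-1}\sum_{t\le 6n_j}\mathbb E[|X_t|\mathbb I\{|X_t|>b\}]$. Assumption 2 therefore gives $\varepsilon_j\to0$.

If $Y\sim\mathrm{Bin}(x,a)$ and $b\ge1$ is an integer, then $(Y-b)_+\le\min\{Y,\,Y(Y-1)/b\}$. Taking expectations,
$$0\le ax-\mathbb E\min\{Y,b\}\le ax\min\{1,ax/b\}.$$
Suppose one of the algorithm's splits is held for the first $s\ge n_j/2$ rounds of a stage, and condition on the history before that stage. Then $T_i=\sum_t\min\{Y_{i,t},b_i\}$ satisfies
$$|\mathbb ET_i-sa_i\mu_i|\le a_in_j\varepsilon_j\le2sa_i\varepsilon_j .$$
It is a sum of independent variables in $[0,b_i]$, so its variance is at most $b_i\mathbb ET_i$. For $\eta\in(0,1)$ and $j$ so large that $4\varepsilon_j\le\eta\mu_i$, Bernstein's inequality gives
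$$\mathbb P\big(|T_i-sa_i\mu_i|>\eta sa_i\mu_i\big)\le2\exp\Big(-\frac{\eta^2sa_i\mu_i}{14b_i}\Big). \tag{3}$$

In a survey with budget $h\in\{\sqrt j,j^3\}$, the ratio $n_ja_i/b_i$ equals $h\gamma_i(u)$ for $i\notin B$ and is at least $j^3\gamma_{i,B}/2$ for $i\in B$. The added term $1/(n_ja_i)$ in the estimate tends to zero. So for each $\eta$ there is $\zeta>0$ such that, for large $j$ and any history,
$$\mathbb P(\text{survey not $\eta$-accurate})\le e^{-\zeta h},\qquad \mathbb P(\text{survey not $\eta$-accurate on }B)\le e^{-\zeta j^3}. \tag{4}$$

**Step 3: a suboptimal incumbent rarely survives.** Fix $\eta\in(0,1)$ so small that, under every $\eta$-accurate vector, each combination optimal for $\mu$ strictly beats each suboptimal one. Suppose that $B$ is suboptimal, that the pilot estimate is $\eta$-accurate on $B$, and that the audit does not fail immediately. Condition on the history so far. Put
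$$\lambda_i=\hat\mu_i\quad(i\in B),\qquad \lambda_i=\max\{\hat\mu_i,(1-\eta)\mu_i\}\quad(i\notin B).$$
This vector dominates an $\eta$-accurate vector and agrees with it on $B$. By Assumption 1, $\lambda\in\Lambda(\hat\mu)$.

Let $v_i=1-\hat\mu_i/\lambda_i\in[0,1)$. Note that $v_i>0$ only if $\lambda_i=(1-\eta)\mu_i$. For the analysis, continue the audit's split to the end of the stage, and index rounds from the start of the stage. Define the independent variables
$$\xi_t=\prod_{i\notin B}(1-v_i)^{\mathbb I\{Y_{i,t}>0\}}\in(0,1].$$

Consider the event that exactly one object outside $B$ is detected in round $t$ and that it lies in cell $i$. On this event $1-\xi_t=v_i$, and these events are disjoint for different $i$. Given $X_t$, a union bound over the other objects shows that the event has probability at least $a_iX_{i,t}(1-\min\{1,|X_t|/j\})$. Hence, for $n_j/2\le s\le n_j$ and large $j$,
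$$-\sum_{t\le s}\ln\mathbb E\xi_t\ \ge\ \sum_{t\le s}(1-\mathbb E\xi_t)\ \ge\ \sum_{i\notin B}sa_iv_i(\mu_i-2\varepsilon_j)\ \ge\ \sum_{i\notin B}sa_iv_i\lambda_i .$$

Now $v_i\lambda_i=\lambda_i-\hat\mu_i$ and $\ln(1-v_i)=-\ln(\lambda_i/\hat\mu_i)$. So for these $s$ we have $Z_s\le\ln M_s$, where $M_s=\prod_{t\le s}\xi_t/\mathbb E\xi_t$ is a nonnegative martingale with mean one. By the maximal inequality, the audit passes with probability at most $e^{-\ell_j}$.

Let $P_j$ be the probability that $B_j$ is suboptimal. For $B_{j+1}$ to be suboptimal, either a suboptimal $B_j$ passes its audit or a recovery survey is not $\eta$-accurate. By (4), for large $j$,
$$P_{j+1}\le P_je^{-\ell_j}+2e^{-\zeta j^3}.$$
Multiplying by $e^{(j+1)^2}$ gives
$$e^{(j+1)^2}P_{j+1}\le e^{-1}e^{j^2}P_j+2e^{(j+1)^2-\zeta j^3}.$$
The last term is summable, so $\sum_jn_jP_j<\infty$. Epochs with a suboptimal incumbent therefore contribute $O(1)$ to the regret in total.

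An epoch with an optimal incumbent contributes at most $3j^3\Delta_{\max}$. Round $n$ lies in an epoch $J\le1+\sqrt{\ln n}$. This proves $Reg_n=O(\ln^2n)$.

**Step 4: the best incumbent passes at the Poisson cost.** Suppose $S^*$ is unique and $B=S^*$. Fix $\theta\in(0,1/2)$. By (2) and continuity of the gaps, there are $\eta_0>0$ and $K<\infty$ with the following property. For large $j$ and any $\eta_0$-accurate $\hat\mu$, the incumbent is the unique best combination for $\hat\mu$, and
$$\sum_Sc_S\Delta_S\le C(\mu)+\theta,\qquad \sum_i\gamma_i(c)\hat\mu_i\le K .$$
In particular $\sum_Sc_S$ is bounded, so the audit does not fail immediately.

Choose $0<\eta\le\min\{\eta_0,1/3\}$ with $(1+\theta)(1-3\eta-3\eta K)\ge1$, and put $s=\lceil(1+\theta)n_j/2\rceil$. Again continue the audit's split to the end of the stage. For $i\notin B$,
$$sa_i=\frac{2s\ell_j}{n_j}\gamma_i(c)\ge\sqrt j\,\gamma_i(u).$$
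By (3) and (4), outside an event of probability $O(e^{-\zeta'\sqrt j})$ for some $\zeta'>0$, the pilot is $\eta$-accurate and
$$D_i(s)\le(1+\eta)sa_i\mu_i\le(1+3\eta)sa_i\hat\mu_i\qquad(i\notin B).$$

Since $2\ln z\le z$, we have $x\ln(y/x)\le d(x,y)+x$. So for every $\lambda\in\Lambda(\hat\mu)$, the sum defining $Z_s$ is at least
$$\sum_{i\notin B}sa_i\big[(1-3\eta)d(\hat\mu_i,\lambda_i)-3\eta\hat\mu_i\big]\ \ge\ \frac{2s\ell_j}{n_j}(1-3\eta-3\eta K)\ \ge\ \ell_j .$$
The first inequality uses the feasibility of $c$ for $\hat\mu$. The audit therefore passes within $s$ rounds, and no recovery survey is run.

For large $j$ the expected regret of the epoch, given $B_j=S^*$, is thus at most
$$\sqrt j\,\Delta_{\max}+(1+2\theta)\big(C(\mu)+\theta\big)\ell_j+O\big(j^3e^{-\zeta'\sqrt j}\big).$$
We have $\sum_{j\le J}\ell_j=J^2+3J\le(1+o(1))\ln n$ and $\sum_{j\le J}\sqrt j=o(\ln n)$. Adding the $O(1)$ term from Step 3 and letting $\theta\to0$ completes the proof. $\square$

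*Remark.* For the detection reward, the same asymptotic bound holds for the expected shortfall in actual detections relative to $S^*$, even when $\mathbb EX_t$ varies. Each epoch consists of at most four intervals with a constant split $w$. On each, replacing $\mu$ by $\mathbb EX_t$ changes the regret by at most $(1-w_{S^*})n_j\varepsilon_j$. By Steps 3 and 4, these changes total $\sum_{j\le J}O(j\varepsilon_j)=o(\ln n)$ in expectation.

## B Proofs of Lemma 2 and Theorem 3

*Proof of Lemma 2:* The case $a=0$ is trivial. Let $g_0,g_1,g_2$ be the probabilities that $\mathrm{Bin}(V,a)$ is $0$, is $1$, and is at least $2$. Then $Q_a(0)=(1-a)g_0$ and $Q_a(1)=ag_0+(1-a)g_1$. With $x=g_1/a$,
$$\mathrm{KL}\big(\mathrm{Ber}(a)\,\|\,Q_a\big)=-\ln g_0-a\ln\Big(1+\frac{(1-a)x}{g_0}\Big). \tag{5}$$

We have $g_1+g_2\le\mathbb P(V>0)\le\kappa\le1/2$. Hence
$$-\ln g_0\le\frac{g_1+g_2}{g_0}\le(g_1+g_2)(1+2\kappa)\le2\kappa ,$$
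which gives the first bound.

Also $g_1+g_2\le a\mathbb EV=a(\rho-1)$, so $x\le\rho-1$. Summing two geometric series,
$$g_2\le\sum_l\kappa2^{-l}\min\{1,(a2^l)^2\}=a\kappa\sum_l\min\{(a2^l)^{-1},a2^l\}\le4a\kappa .$$
Thus $-\ln g_0\le a[x+4\kappa+2\kappa(\rho-1)]$. The second logarithm in (5) is at least $\ln(1+x-g_1)\ge\ln(1+x)-\kappa$. So (5) is at most
$$a\big[x-\ln(1+x)+(2\rho+3)\kappa\big].$$
Finally, $x-\ln(1+x)$ is increasing and equals $d(1,\rho)$ at $x=\rho-1$. $\square$

*Proof of Theorem 3:* Suppose $\liminf Reg_n/\ln n$ is finite, since otherwise both parts hold. Let $N_S(n)=\mathbb E\sum_{t\le n}w_{S,t}$. Choose a subsequence attaining the lower limit along which $N_S(n)/\ln n\to c_S$ for every $S\ne S^*$, and put $c_{S^*}=0$. The lower limit is then the cost of $c$.

Take $\lambda\in\Lambda(\mu)$ under which $S^*$ is strictly suboptimal, with gap $\Delta'>0$. Such vectors are dense in $\Lambda(\mu)$. Indeed, a rival $S$ with $r_\lambda(S)\ge r_\lambda(S^*)=r_\mu(S^*)>r_\mu(S)$ must contain a cell outside $S^*$, and raising that coordinate makes the first inequality strict.

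For large $L$, define a new law as follows. Draw $X$ from the original law. Replace each object in cell $i$, independently, by $1+V$ objects as in Lemma 2 with $\rho_i=\lambda_i/\mu_i$. The new law has mean $\lambda$, and the cells of $S^*$ are unchanged.

Fix detection probabilities $a$. Under either law, the observation is a function of $X$ and of the number of detections arising from each original object. The law of $X$ is the same in both cases, and given $X$ these numbers are independent. By data processing and the chain rule, the divergence between the two observation laws is at most
$$\sum_{i\notin S^*}\mu_i\,\mathrm{KL}\big(\mathrm{Ber}(a_i)\,\|\,Q^{(i)}_{a_i}\big), \tag{6}$$
where $Q^{(i)}$ is the law in Lemma 2 for $\rho_i$. The divergence $\mathrm{KL}_n$ between the laws of the $n$-round histories is at most the expected sum of (6) over rounds, under the original law.

Apply the Bretagnolle–Huber inequality $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$ (Lattimore and Szepesvári, 2020, Theorem 14.2) to $E=\{\sum_{t\le n}w_{S^*,t}\le n/2\}$. Writing $Reg_n'$ for the regret under the new law,
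$$Reg_n+Reg'_n\ge\frac n4\min\{\Delta_{\min},\Delta'\}\,e^{-\mathrm{KL}_n}.$$
Consistency gives $\liminf\mathrm{KL}_n/\ln n\ge1$.

(a) Use the second bound of Lemma 2 in (6), with $\mu_id(1,\rho_i)=d(\mu_i,\lambda_i)$. Along the subsequence we obtain
$$1\le\sum_{i\notin S^*}\gamma_i(c)\big[d(\mu_i,\lambda_i)+O(1/L)\big].$$
The design $c$ does not depend on $L$ or $\lambda$. Letting $L\to\infty$ and using density shows that $c$ is feasible, so its cost is at least $C(\mu)$. For the Poisson statement, use independent Poisson counts with means $\lambda$ as the new law. The one-round divergence is then exactly $\sum_ia_id(\mu_i,\lambda_i)$.

(b) Since $C(\mu)>0$, a vector $\lambda$ as above exists. For $a_i\in\{0\}\cup[\gamma_{\min},1]$, the first bound of Lemma 2 makes the $i$th term of (6) at most $2a_i(\lambda_i-\mu_i)/(L\gamma_{\min})$. Hence
$$1\le\frac{2}{L\gamma_{\min}}\sum_i\gamma_i(c)(\lambda_i-\mu_i)$$
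for all large $L$. This is impossible, so the lower limit is infinite. $\square$

## C Proof of Proposition 4

Let $U$ be the set of cells outside $S^*$. If $U$ is empty then $C(\mu)=0$. Otherwise put $R=2k(1+\mu_{\max}/\Delta_{\min})$, and let $c$ maximise $\sum_{i\in U}\ln\gamma_i(c)$ among designs of cost $R$. The first-order condition in the direction of the design $(R/\Delta_S)e_S$ gives
$$\sum_{i\in U}\frac{\gamma_{i,S}}{\gamma_i(c)}\le\frac{k\Delta_S}{R}\qquad(S\ne S^*).$$

Let $\lambda\in\Lambda(\mu)$ have rival $S$, and let $I$ be the left side of (1). Moving $\lambda$ towards $\mu$ decreases $I$, so we may assume $\sum_{i\in U}\gamma_{i,S}(\lambda_i-\mu_i)=\Delta_S$. Then $\gamma_{i,S}\lambda_i\le\mu_{\max}+\Delta_S$ for each $i$. For $y\ge x$ we have $d(x,y)\ge(y-x)^2/(2y)$. By Cauchy–Schwarz,
$$\Delta_S^2\le\sum_{i\in U}\gamma_i(c)\frac{(\lambda_i-\mu_i)^2}{\lambda_i}\cdot\sum_{i\in U}\frac{\gamma_{i,S}^2\lambda_i}{\gamma_i(c)}\le2I(\mu_{\max}+\Delta_S)\frac{k\Delta_S}R\le I\Delta_S^2 .$$
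Thus $I\ge1$ and $c$ is feasible. $\square$

## D Proof of Theorem 5

*Proof of (a):* Write $\mathrm{opt}=\mathrm{opt}_\mu$ and $\Delta(b)=\mathrm{opt}-\langle b,\mu\rangle$ for $b\in\mathcal A$.

For independent centred variables and $q\in[1,2]$, von Bahr and Esseen (1965) show that $\mathbb E|\sum_t W_t|^q\le2\sum_t\mathbb E|W_t|^q$. So the average of $s$ hidden counts in cell $i$ has mean absolute error at most $4\sigma s^{1/q-1}$. Filtering adds a centred error with variance at most $\mu_i/(sa_i)$.

By Markov's inequality, the error of a block average exceeds four times its mean with probability at most $1/4$. By Hoeffding's inequality, the error of the median exceeds the same threshold with probability at most $e^{-G/8}$. Hence with probability at least $1-1/n$, for all cells and all completed phases,
$$|\hat\mu_i^l-\mu_i|\le16\sigma s_l^{1/q-1}+4\sqrt{\mu_i/(s_la_i^l)} .$$
We work on this event.

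Put $H_l(b)=\sum_ib_i/a_i^l$ and $\mathrm{err}_l(b)=\sum_ib_i|\hat\mu^l_i-\mu_i|$. By Cauchy–Schwarz,
$$\mathrm{err}_l(b)\le16m\sigma s_l^{1/q-1}+4\sqrt{\mathrm{opt}\,H_l(b)/s_l}. \tag{7}$$
Let $R_l=m\sigma s_l^{1/q-1}+\sqrt{k\,\mathrm{opt}/s_l}+k/s_l$, so that $R_l\le2R_{l+1}$. With $K=10^5$, we prove by induction that
$$\mathrm{err}_l(b)\le\tfrac12\Delta(b)+KR_l\qquad\text{for all }b\in\mathcal A. \tag{8}$$
The first-order condition for $a^0$ gives $H_0(b)\le k$, so (7) proves the case $l=0$.

Assume (8) for $l$. Then $|\mathrm{opt}_{\hat\mu^l}-\mathrm{opt}|\le KR_l$, and the definition of $\beta_l$ gives
$$k\beta_l\le(256+\sqrt K)R_l,\qquad \frac{\mathrm{opt}}{\beta_ls_l}\le k\beta_l+\frac{KR_l}{256}. \tag{9}$$
The first-order condition for $a^{l+1}$ is $\beta_l(H_{l+1}(b)-k)\le\langle a^{l+1}-b,\hat\mu^l\rangle$. Applying (8) to both $a^{l+1}$ and $b$ yields
$$\tfrac12\Delta(a^{l+1})+\beta_lH_{l+1}(b)\le k\beta_l+\tfrac32\Delta(b)+2KR_l . \tag{10}$$
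By the arithmetic–geometric mean inequality,
$$4\sqrt{\mathrm{opt}\,H_{l+1}(b)/s_{l+1}}\le\frac{\beta_lH_{l+1}(b)}8+\frac{16\,\mathrm{opt}}{\beta_ls_l}.$$
Substituting this into (7) and using (9) and (10),
$$\begin{aligned}\mathrm{err}_{l+1}(b)&\le\tfrac3{16}\Delta(b)+16R_{l+1}+17k\beta_l+\tfrac5{16}KR_l\\&\le\tfrac12\Delta(b)+\big[16+34(256+\sqrt K)+\tfrac58K\big]R_{l+1}.\end{aligned}$$
The bracket is less than $K$, which completes the induction.

Taking $b$ optimal in (10) gives $\Delta(a^{l+1})=O(R_l)$. Also $\Delta(a^{l+1})\le\mathrm{opt}$ and $\min\{\mathrm{opt},k/s_l\}\le\sqrt{k\,\mathrm{opt}/s_l}$. Therefore
$$\Delta(a^{l+1})=O\Big(m\sigma s_l^{1/q-1}+\sqrt{k\,\mathrm{opt}/s_l}\Big).$$
Phase $l+1$ has at most $2Gs_l$ rounds and starts only if $Gs_l\le n$. Summing geometric series with ratio at least $\sqrt2$, these phases contribute
$$O\big(m\sigma n^{1/q}G^{1-1/q}+\sqrt{k\,\mathrm{opt}\,nG}\big).$$
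Phase $0$ and the exceptional event contribute at most $(\min\{n,G\}+1)\,\mathrm{opt}\le2m\sigma n^{1/q}G^{1-1/q}$. Since $G=O(\ln(2kn))$, part (a) follows.

*Proof of (b):* We give two priors for a single group of $g=k/m$ cells. If a prior is used independently in each group, the regrets add, and observations from the other groups act only as extra randomisation. Each single-group bound on Bayesian regret is therefore multiplied by $m$.

For the first prior, take independent Poisson counts with mean $x=\sigma/4$. Raise the mean of one uniformly chosen cell by $\delta=\frac14\sqrt{gx/n}\le x$. All second moments are at most $\sigma^2/4+\sigma/2\le\sigma^2$, so the moment condition holds.

Let $N_i$ be the expected effort in cell $i$ when no mean is raised, so that $\sum_iN_i=n$. The divergence from this environment to the one with cell $i$ raised is $N_id(x,x+\delta)\le N_i\delta^2/(2x)$. By Pinsker's and Jensen's inequalities, the expected effort in the raised cell is at most
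$$\frac ng+n\sqrt{\frac{n\delta^2}{4gx}}\le\frac{5n}8 .$$
The regret is at least $3n\delta/8=\frac3{64}\sqrt{g\sigma n}$.

For the second prior, let $M=\lceil\sigma(2n)^{1/q}\rceil$ and $p=(\sigma/M)^q\le1/(2n)$. One uniformly chosen cell has count $M$ with probability $p$ in each round, and all other counts are zero. With probability at least $1/2$ no object appears in the $n$ rounds. On that event the chosen cell receives at most half the effort on average. Since $M\le2\sigma(2n)^{1/q}$, the regret is at least $npM/4\ge\sigma n^{1/q}/16$.

Multiplying both bounds by $m$ and taking the larger proves (b). $\square$
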